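\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered,noline]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\kSMK}{\mathsf{kSMK}}
\newcommand{\LAA}{\mathsf{LAA}}
\newcommand{\RLA}{\mathsf{RLA}}
\newcommand{\CTA}{\mathsf{CTA}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{A Short Proof of the Linear-Query $(1/5-\epsilon)$-Approximation for Non-monotone $k$-Submodular Maximization under a Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

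\begin{abstract}
Non-monotone $k$-submodular maximization under a knapsack constraint, on $n$ elements, has a deterministic $(1/5-\epsilon)$-approximation with $O(nk/\epsilon)$ queries. This theorem is due to Ha, Pham, Tran and Hoang. Their proof builds a $1/19$-approximation algorithm to locate the optimal value, and then runs a second algorithm on a grid of guesses.

We give a proof that needs neither the first algorithm nor the grid. One threshold loop reads the ground set cyclically. Whenever it reaches a target value, it raises the target and starts a new solution at the next element. A single inequality, proved in one paragraph, gives both the ratio $1/5-\epsilon$ and a bound of $4nk/\epsilon$ queries. The same inequality also gives a short analysis of the original algorithm, after a necessary correction to its pseudocode.
\end{abstract}

\begin{IEEEkeywords}
Approximation algorithm, $k$-submodular function, knapsack constraint, query complexity.
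\end{IEEEkeywords}

\section{Introduction}
$k$-submodular functions model the task of selecting items and giving each of them one of $k$ types, as in influence maximization with several topics or the placement of several kinds of sensors. Let $V$ be a set of $n$ elements and $[k]=\{1,\dots,k\}$. A \textbf{$k$-set} is a tuple $\bx=(X_1,\dots,X_k)$ of disjoint subsets of $V$, and $(k+1)^V$ is the family of all $k$-sets.

\begin{definition}[$k$-submodularity]\label{def:ksub}
We call $f:(k+1)^V\to\mathbb{R}_+$ \textbf{$k$-submodular} if all $k$-sets $\bx,\by$ satisfy
\[
f(\bx)+f(\by)\ge f(\bx\sqcap\by)+f(\bx\sqcup\by).
\]
Here the $i$-th set of $\bx\sqcap\by$ is $X_i\cap Y_i$, and that of $\bx\sqcup\by$ is $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$.
\end{definition}

\begin{definition}[The $\kSMK$ problem]
The input consists of a $k$-submodular function $f$, costs $c(e)>0$ and a budget $B>0$. The goal is to maximize $f(\bx)$ subject to $c(\bx)=\sum_{i}\sum_{e\in X_i}c(e)\le B$.
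\end{definition}

The main theorem of Ha \emph{et al.}~\cite[Theorem~2]{HPTH} gives, for $k\ge2$ and $0<\epsilon<1/5$, a deterministic $(1/5-\epsilon)$-approximation for non-monotone $\kSMK$ with $O(nk/\epsilon)$ queries. The ratio was already known~\cite{Pham}; the difficulty is to find a good threshold without paying a logarithmic factor. Four of the five lemmas in~\cite{HPTH} serve this purpose. They analyze an auxiliary algorithm, $\LAA$, which splits $V$ by cost, grows a possibly infeasible solution and cuts it back to a feasible suffix. The main algorithm, $\RLA$, then tries a grid of thresholds in the range that $\LAA$ certifies.

\subsection{Our contribution}
We show that no estimate of the optimal value is needed.
\begin{itemize}
\item We prove the theorem, under the same hypotheses, with one loop that we call $\CTA$ (Algorithm~\ref{alg:cta}, Theorem~\ref{thm:main}). The proof has no auxiliary algorithm, no split by cost, no suffix and no case for an element that overflows the budget. It uses only Lemma~\ref{lem:scan} and the basic properties of $f$ in Section~\ref{sec:pre}.
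\item The theorem of~\cite{HPTH} is phrased as a statement about $\RLA$, so we also derive that form from Lemma~\ref{lem:scan} (Theorem~\ref{thm:rla}). One rule in the printed pseudocode must be corrected first, as we show by an example. Theorem~\ref{thm:main} does not depend on this part.
\end{itemize}
Table~\ref{tab:1} compares the three routes to the ratio $1/5-\epsilon$.

\begin{table*}[t]
\centering\footnotesize
\begin{tabular}{llll}
\hline
\textbf{Reference} & \textbf{Query complexity} & \textbf{How the threshold is found} & \textbf{Solutions stored}\\
\hline
$\CTA$ (Alg.~\ref{alg:cta}, this paper) & at most $4nk/\epsilon$ & from the best solution so far & $2$\\
$\RLA$~\cite{HPTH} & $O(nk/\epsilon)$ & $\LAA$, then a grid of guesses & $O(1/\epsilon)$\\
Deterministic Streaming~\cite{Pham} & $O(nk\log(B)/\epsilon)$, for costs at least $1$ & a grid of guesses & $O(\log(B)/\epsilon)$\\
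\hline
\end{tabular}
\caption{Deterministic $(1/5-\epsilon)$-approximations for non-monotone $\kSMK$.}
\label{tab:1}
\end{table*}

\textit{Organization.} Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:alg} describes the algorithms and states the results. Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Related work}\label{sec:related}
Ward and \v{Z}ivn\'y~\cite{WZ} proved that the greedy choice of positions is a $1/3$-approximation for unconstrained $k$-submodular maximization. Their analysis turns an optimal solution into the greedy one, element by element. Under a knapsack constraint, Xiao \emph{et al.}~\cite{Xiao} obtained the ratio $(1-e^{-3})/3$ in the non-monotone case with $O(n^9k^8)$ queries. Chen \emph{et al.}~\cite{Chen} recently reached $1/2$ in expectation with $O(n^3k^2)$ queries. These ratios exceed $1/5$, but the query bounds are far from linear.

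Pham \emph{et al.}~\cite{Pham} obtained $1/5-\epsilon$ in one pass by a density threshold, guessing the optimal value as in~\cite{Sieve}. Ha \emph{et al.}~\cite{HPTH} removed the logarithmic factor by computing a constant-factor estimate first. This two-stage design is also the usual route to linear query complexity for submodular set functions; see Kuhnle~\cite{Kuhnle}, Li \emph{et al.}~\cite{Li}, and Liu and Zhang~\cite{LZ}.

Phases with growing targets appear in the clock auction of Balkanski \emph{et al.}~\cite{Clock}; see also~\cite{Cui}. That auction starts from the best singleton and admits elements by a density threshold proportional to a target. When the target is met, it doubles the target and starts a new set. Rejected elements are discarded for good, and a geometric sum bounds the resulting loss in value.

Our phases follow this pattern. Our Lemma~\ref{lem:scan} is a known type of inequality (compare~\cite[Lemma~5]{HPTH} and~\cite[Lemma~5]{Xiao}), and its proof is the argument of~\cite{WZ}, with the usual cases replaced by one two-sided bound. The balance $5=3+2$ comes from~\cite{Pham}. What we have not seen before is the cyclic reading together with its pass count. Rejected elements come back, so the geometric sum bounds the number of passes and costs nothing in the ratio.

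\section{Preliminaries}\label{sec:pre}
\textbf{Notations.} We write $\supp(\bx)=\bigcup_iX_i$, and we call $i$ the \emph{position} of $e$ if $e\in X_i$. The empty $k$-set is $\zero$, and $(e,i)$ is the $k$-set holding only $e$, in position $i$. We write $\bx\sqsubseteq\by$ if $X_i\subseteq Y_i$ for all $i$. For $P\subseteq V$, let $\bx|_P=(X_1\cap P,\dots,X_k\cap P)$. For $e\notin\supp(\bx)$, let $\Delta_{(e,i)}f(\bx)=f(\bx\sqcup(e,i))-f(\bx)$.

\textbf{The objective function.} As in~\cite{HPTH}, we assume that $k\ge2$, that $f(\zero)=0$, and that $f$ is given by a value oracle. We use three standard properties:
\begin{align}
\Delta_{(e,i)}f(\by)&\le\Delta_{(e,i)}f(\bx),\label{eq:orth}\\
\Delta_{(e,i)}f(\by)+\Delta_{(e,j)}f(\by)&\ge0,\label{eq:pair}\\
f(\by)&\le f(\by|_{P_1})+\dots+f(\by|_{P_m}).\label{eq:sub}
\end{align}
Here $\bx\sqsubseteq\by$, $e\notin\supp(\by)$, $i\ne j$, and $P_1,\dots,P_m$ is a partition of $V$. For \emph{orthant submodularity}~\eqref{eq:orth}, apply Definition~\ref{def:ksub} to $\bx\sqcup(e,i)$ and $\by$. For \emph{pairwise monotonicity}~\eqref{eq:pair}, apply it to $\by\sqcup(e,i)$ and $\by\sqcup(e,j)$. For \emph{subadditivity}~\eqref{eq:sub}, apply it repeatedly to $k$-sets with disjoint supports.

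\textbf{The problem definition.} A $k$-set is \emph{feasible} if its cost is at most $B$. Elements of cost above $B$ are deleted in advance. Let $\bo$ be an optimal solution, $\opt=f(\bo)$, and $M=\max_{e,i}f((e,i))$. If $M=0$, then $f\equiv0$ by~\eqref{eq:sub} and we may return $\zero$. So we assume $0<M\le\opt$.

\section{The algorithms}\label{sec:alg}
Both algorithms are made of scans of the following kind. A \textbf{greedy scan} of $W\subseteq V$ starts from $\bx=\zero$ and reads each element of $W$ once. The \emph{gain} of $e$ is
\[
g(e)=\max_{i\in[k]}\Delta_{(e,i)}f(\bx),
\]
evaluated when $e$ is read. The scan either skips $e$ or adds it to $\bx$ in a position that attains this maximum. Write $g(S)=\sum_{e\in S}g(e)$. By~\eqref{eq:pair}, \eqref{eq:orth} and telescoping,
\begin{equation}\label{eq:gain}
0\le g(e)\le M\qquad\text{and}\qquad f(\bx)=g(\supp(\bx)).
\end{equation}

\begin{lemma}\label{lem:scan}
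Let $\tau\ge0$. Suppose that a greedy scan of $W$ ends with $\bx$ and skips only elements with $g(e)\le\tau c(e)$. Then every feasible $\by$ with $\supp(\by)\subseteq W$ satisfies
\[
f(\by)\le3f(\bx)+\tau B.
\]
\end{lemma}

\subsection{Cyclic Threshold Algorithm}
The Cyclic Threshold Algorithm ($\CTA$) fixes an order of $V$ and reads the stream
\[
e_1,\dots,e_n,\ e_1,\dots,e_n,\ \dots
\]
without ever rewinding. It stores the best solution $\bs$ found so far. Each \emph{phase}, that is, each iteration of the outer loop, sets a target $t$ slightly above $f(\bs)$ and builds a new solution $\bx$ with the density threshold $2t/B$. The phase \emph{succeeds} as soon as $f(\bx)\ge t$. If it reads $n$ elements without succeeding, the algorithm stops.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{$V$, $f$, $k$, $c$, $B>0$, $0<\epsilon<1/5$.}
\KwOut{A solution $\bs$.}
$\bs\leftarrow$ a singleton $(e,i)$ of largest value\;
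\While{true}{
 $t\leftarrow f(\bs)/(1-5\epsilon)$;\quad $\bx\leftarrow\zero$\;
 \While{$f(\bx)<t$}{
  \lIf{this phase has read $n$ elements}{\Return $\bs$}
  $e\leftarrow$ the next element of the stream\;
  $i\leftarrow\arg\max_{j\in[k]}\Delta_{(e,j)}f(\bx)$\;
  \lIf{$\Delta_{(e,i)}f(\bx)\ge 2t\,c(e)/B$}{$\bx\leftarrow\bx\sqcup(e,i)$}
 }
 $\bs\leftarrow\bx$\;
}
\caption{Cyclic Threshold Algorithm ($\CTA$)}
\label{alg:cta}
\end{algorithm}

There is no budget test, because $\bx$ reaches its target before it can exceed the budget. There may be many phases, but a phase with target $t$ can read past at most $8t$ worth of $\bo$, whereas a full pass reads all of $\bo$. Since the targets sum to $O(\opt/\epsilon)$, there are only $O(1/\epsilon)$ passes.

\begin{theorem}\label{thm:main}
Let $0<\epsilon<1/5$. The deterministic Algorithm~\ref{alg:cta} makes at most $4nk/\epsilon$ queries and returns a feasible $\bs$ with $f(\bs)\ge(1/5-\epsilon)\opt$.
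\end{theorem}

\subsection{The Robust Linear Approximation Algorithm}\label{sec:rla}
In our terms, $\RLA$~\cite{HPTH} consists of two steps, of which the first is $\LAA$.
\begin{enumerate}
\item Scan $V_2=\{e:c(e)\le B/2\}$ greedily, adding $e$ when $g(e)\ge c(e)f(\bx)/B$. Let $\bb$ be the longest feasible suffix of the final $\bx$, in order of insertion. Let $\Gamma=\max\{f(\bb),M\}$.
\item Let $A$ be the set of integer powers of $1+\epsilon$ in $[\Gamma,19\Gamma]$. For each $v\in A$, build $\bs_v$ by a greedy scan of $V$ that adds $e$ when it fits in the budget and $g(e)\ge\tau_vc(e)$, where $\tau_v=2v/(5B)$.
\end{enumerate}
The output is the best among $\bb$, the best singleton and the $\bs_v$.

This description repairs the pseudocode of~\cite{HPTH} in three places. We allow negative exponents in $A$, and we read the undefined $\bs_{max}$ as the output of $\LAA$. More importantly, Step~1 chooses positions by marginal gain, as the proofs in~\cite{HPTH} assume. The printed rule uses the singleton value $f((e,i))$, and with that rule $\RLA$ has no constant ratio (see the example in the Appendix).

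\begin{theorem}\label{thm:rla}
Let $0<\epsilon<1/5$. Then $\Gamma\le\opt\le13\Gamma$, and $\RLA$ as described above is a $(1/5-\epsilon)$-approximation with $O(nk/\epsilon)$ queries.
\end{theorem}

\section{Conclusion}\label{sec:con}
The linear-query $(1/5-\epsilon)$-approximation for non-monotone $\kSMK$ follows from one inequality about greedy scans. Applied to the last phase of $\CTA$, it gives the ratio. Applied to the earlier phases, it gives the number of passes. It would be interesting to know whether cyclic reading can replace the estimation stage in other linear-query algorithms.

\begin{thebibliography}{99}
\bibitem{HPTH} D.~T.~K. Ha, C.~V. Pham, T.~D. Tran and H.~X. Hoang, ``Robust approximation algorithms for non-monotone $k$-submodular maximization under a knapsack constraint,'' arXiv:2309.12025, 2023.
\bibitem{Pham} C.~V. Pham, Q.~C. Vu, D.~K.~T. Ha and T.~T. Nguyen, ``Streaming algorithms for budgeted $k$-submodular maximization problem,'' arXiv:2109.08863, 2021.
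\bibitem{WZ} J.~Ward and S.~\v{Z}ivn\'y, ``Maximizing $k$-submodular functions and beyond,'' \emph{ACM Trans. Algorithms}, vol.~12, art.~47, 2016.
\bibitem{Xiao} H.~Xiao, Q.~Liu, Y.~Zhou and M.~Li, ``Approximation algorithms for $k$-submodular maximization subject to a knapsack constraint,'' arXiv:2306.14520, 2023.
\bibitem{Chen} S.~Chen, S.~Chen, S.~Gao, Z.~Jiang, C.~Wang and W.~Yang, ``Beyond 1/3-approximation: Random greedy for constrained $k$-submodular maximization,'' arXiv:2609.15677, 2026.
\bibitem{Sieve} A.~Badanidiyuru, B.~Mirzasoleiman, A.~Karbasi and A.~Krause, ``Streaming submodular maximization: Massive data summarization on the fly,'' in \emph{Proc. KDD}, 2014, pp.~671--680.
\bibitem{Kuhnle} A.~Kuhnle, ``Quick streaming algorithms for maximization of monotone submodular functions in linear time,'' arXiv:2009.04979, 2020.
\bibitem{Li} W.~Li, M.~Feldman, E.~Kazemi and A.~Karbasi, ``Submodular maximization in clean linear time,'' in \emph{Proc. NeurIPS}, 2022; arXiv:2006.09327.
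\bibitem{LZ} Z.~Liu and Z.~Zhang, ``Linear-query deterministic approximation for non-monotone submodular maximization under a knapsack constraint,'' arXiv:2609.25679, 2026.
\bibitem{Clock} E.~Balkanski, P.~Garimidi, V.~Gkatzelis, D.~Schoepflin and X.~Tan, ``Deterministic budget-feasible clock auctions,'' in \emph{Proc. SODA}, 2022; arXiv:2107.09239.
\bibitem{Cui} S.~Cui, H.~Huang, Y.~Sun and C.~Xue, ``Budget-feasible mechanisms for submodular welfare maximization in procurement auctions,'' arXiv:2605.00411, 2026.
\end{thebibliography}

\onecolumn
\section*{Appendix}
\subsection{The proofs of the Lemma and Theorems}

\begin{proof}[Proof of Lemma~\ref{lem:scan}]
Let $X=\supp(\bx)$ and $Y=\supp(\by)$. Turn $\by$ into $\bx$ by treating the elements $e\in W$ in the order of the scan: first delete $e$ if $e\in Y$, and then insert $e$ in its position in $\bx$ if $e\in X$.

Each such operation on $e$ changes the value by $\pm\Delta_{(e,i)}f(\bz)$ for some $i$, where $\bz$ omits $e$ and agrees with $\bx$ on all earlier elements. Thus $\bz$ contains the solution that the scan held when it read $e$. By~\eqref{eq:orth}, all $k$ marginals of $e$ at $\bz$ are at most $g(e)$. By~\eqref{eq:pair} and $k\ge2$, they are then all at least $-g(e)$. So each operation on $e$ loses at most $g(e)$, and by~\eqref{eq:gain},
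\[
f(\by)-f(\bx)\le g(X)+g(Y)\le 2g(X)+g(Y\setminus X)\le2f(\bx)+\tau B.
\]
The last step holds because the elements of $Y\setminus X$ were skipped and cost at most $B$ in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Feasibility.} A phase reads at most $n$ consecutive elements of the stream, so it is a greedy scan. Its target satisfies $t\ge f(\bs)\ge M$. An element is added only while $f(\bx)<t$, and its gain lies between $2t\,c(e)/B$ and $M$. Hence
\begin{equation}\label{eq:feas}
2t\,c(\bx)/B\le f(\bx)\le t+M\le2t,
\end{equation}
which gives $c(\bx)\le B$.

\emph{Ratio.} The target of a successful phase therefore lies in $[M,\opt]$, and it is at most $1-5\epsilon$ times the next target. So there are finitely many successful phases, and their targets sum to at most $\opt/(5\epsilon)$. The last phase scans all of $V$ and ends with $f(\bx)<t$. Lemma~\ref{lem:scan} with $\tau=2t/B$ gives
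\[
\opt\le3f(\bx)+2t<5t=\frac{f(\bs)}{1/5-\epsilon}.
\]

\emph{Queries.} Suppose that the successful phases together complete exactly $L$ full passes $e_1,\dots,e_n$. The phase boundaries cut each of these passes into pieces that partition $V$. A phase reads at most $n$ elements, so it contributes at most two pieces in all. If the piece $P$ comes from a phase with target $t$, then $f(\bo|_P)\le3\cdot2t+2t=8t$ by Lemma~\ref{lem:scan} and~\eqref{eq:feas}. Applying~\eqref{eq:sub} to each pass, we get
\[
L\cdot\opt\le\sum_{\text{pieces }P}f(\bo|_P)\le2\cdot8\cdot\frac{\opt}{5\epsilon}.
\]
Thus $L\le16/(5\epsilon)$. Reading an element takes $k$ queries, since $f(\bx)$ is already known. The search for the best singleton, the incomplete pass of the successful phases and the last phase each take at most $nk$ further queries. As $\epsilon<1/5$, the total is at most $(L+3)nk\le19nk/(5\epsilon)<4nk/\epsilon$.
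\end{proof}

This completes the proof of the main theorem. The rest of the Appendix concerns only the algorithm of~\cite{HPTH}.

\begin{proof}[Proof of Theorem~\ref{thm:rla}]
Write the final solution of Step~1 as $\bx=\ba\sqcup\bb$, where $\ba$ is the part added before $\bb$. Either $\ba=\zero$ or $c(\bb)>B/2$, because all costs in $V_2$ are at most $B/2$. Each element of $\bb$ was added when the current value was at least $f(\ba)$. With~\eqref{eq:sub}, this gives
\[
f(\bb)\ge f(\bx)-f(\ba)\ge c(\bb)f(\ba)/B\ge f(\ba)/2,
\]
so $f(\bx)\le f(\ba)+f(\bb)\le3\Gamma$. The value never decreases during a scan, so Lemma~\ref{lem:scan} applies with $\tau=f(\bx)/B$ and gives $f(\bo|_{V_2})\le4f(\bx)\le12\Gamma$. At most one element of $\bo$ lies outside $V_2$, so $\opt\le12\Gamma+M\le13\Gamma$. Also $\Gamma\le\opt$, since $\Gamma$ is the value of a feasible solution.

Let $R\ge\Gamma\ge M$ be the value of the output, and let $v$ be the largest integer power of $1+\epsilon$ with $v\le\opt$. We claim that $R\ge v/5$. This is clear if $v<\Gamma$, so assume $v\in A$. If the scan for $v$ skips some $e$ with $g(e)\ge\tau_vc(e)$, then $e$ did not fit, and
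\[
2R\ge f(\bs_v)+g(e)\ge\tau_v\bigl(c(\bs_v)+c(e)\bigr)>2v/5.
\]
Otherwise Lemma~\ref{lem:scan} gives $v\le\opt\le3R+2v/5$. The claim follows, and so $R\ge\opt/(5(1+\epsilon))\ge(1/5-\epsilon)\opt$. Finally, $|A|\le1+\log_{1+\epsilon}19$, so the number of queries is at most $(|A|+2)nk+1=O(nk/\epsilon)$.
\end{proof}

\subsection{An example for the printed position rule}
Let $k=2$ and let $B>16$ be an integer. Take $2B$ elements of unit cost, with $w(e)=8/B$ for the first $B$ elements and $w(e)=1/2$ for the others. The function
\[
f(X_1,X_2)=\min\{1,|X_1|\}+\sum_{e\in X_2}w(e)
\]
satisfies~\eqref{eq:orth} and~\eqref{eq:pair}, which together characterize $k$-submodularity~\cite{WZ}. If Step~1 chooses positions by singleton value, it always chooses position~$1$, so $\Gamma=1$. Then every threshold satisfies $\tau_v\le38/(5B)<8/B$. Hence every $\bs_v$ spends its budget on the first $B$ elements and has value below $9$, while $\opt\ge B/2$. The ratio tends to $0$ as $B$ grows, so the correction in Section~\ref{sec:rla} is necessary.
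\end{document}
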